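\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Well-posed Bayesian Inverse Problems:\\ An Elementary Proof for Convex Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hosseini and Nigam on Bayesian inverse problems with convex (log-concave) priors. The theorem states that the posterior exists, depends on the data and on the likelihood in a locally Lipschitz way, and is convex whenever the likelihood potential is. Both Lipschitz bounds come from one use of the arithmetic--geometric mean inequality. Convexity of the posterior comes from a finite induction that needs only H\"older's inequality for sums of two terms. The Banach spaces are arbitrary and the conditions on the exponents are the original ones.
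\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an unknown element $u$ of a Banach space $X$ is to be recovered from a noisy observation $y$ in a Banach space $Y$. A Bayesian model for this task has two parts. A \emph{prior} probability measure $\mu_0$ on $X$ describes $u$ before the observation, and a \emph{likelihood potential} $\Phi:X\times Y\to\reals$ measures how poorly $u$ explains $y$. The solution is the \emph{posterior} $\mu^y$, given by
\begin{equation}\label{bayes}
\frac{\dd\mu^y}{\dd\mu_0}(u)=\frac{e^{-\Phi(u;y)}}{Z(y)},
\qquad Z(y)=\int_X e^{-\Phi(u;y)}\,\dd\mu_0(u).
\end{equation}
One wants to know that this formula defines a probability measure, and that small errors in $y$ or $\Phi$ change the measure only slightly.

Hosseini and Nigam \cite[Thm.~3.8]{HN} established both properties for \emph{convex} priors, under growth conditions on $\Phi$. They also showed that a convex potential gives a convex posterior. Our goal is a simpler proof of their theorem, which appears below as Theorem~\ref{main}. We include the rates of \cite[Thms.~2.3 and 2.4]{HN}. We also prove the two facts about convex measures that they take from \cite[Sec.~4.3]{Bog}: exponential integrability of the norm, and preservation of convexity under a log-concave weight.

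Stability was proved for Gaussian priors in \cite{Stuart}, for Besov priors in \cite{DHS} and for heavy-tailed priors in \cite{Sullivan}. General Lipschitz bounds are given in \cite{Sprungk,CL}, and continuity without a rate in \cite{Latz}. The usual argument \cite{Stuart,HN,Sprungk} splits the Hellinger distance into a change of likelihood and a change of normalizing constant, and estimates each. Lemma~\ref{hellinger} does without the split and the second estimate. The inequality behind it is the Hilbert space inequality of Dunkl and Williams \cite{DW}. The closest earlier argument for posteriors is that of Wacker \cite[Secs.~4--6]{Wacker}, who starts from the same formula and uses the same pointwise bound, but passes through two reverse Cauchy--Schwarz lemmas and a smallness condition. Related bounds appear in \cite{CD}. Our proof of exponential integrability is Borell's \cite{Borell}.

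The main simplification concerns convexity of the posterior. Here one must pass from an inequality for sets to one of Pr\'ekopa--Leindler type for functions. The shortest arguments we know apply the set inequality to level sets, following Ball \cite{Ball}. They then invoke the one-dimensional Pr\'ekopa--Leindler inequality, or reprove it by constructing and differentiating a transport map between heights \cite{Hillion,vH,MR}; see also \cite{MMRR,CE}. In Lemma~\ref{peeling} we instead subtract layers of equal mass from the three functions until one function is exhausted. Matching equal masses goes back to Henstock and Macbeath \cite{HM}, and the induction is a relative of Hadwiger and Ohmann's proof of the Brunn--Minkowski inequality \cite{HO}. The inequality in the lemma is known, but we have not seen this proof of it.

\begin{example}[Laplace prior]\label{laplace}
Take $X=(\reals^n,\|\cdot\|_1)$, $Y=(\reals^m,\|\cdot\|_2)$, a matrix $\mathbf{A}\in\reals^{m\times n}$, and
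\[
\dd\mu_0(u)=2^{-n}e^{-\|u\|_1}\,\dd u,\qquad
\Phi(u;y)=\tfrac12\|\mathbf{A}u-y\|_2^2 .
\]
This is the Bayesian form of $\ell^1$-regularized least squares. Its prior is a standard example of a convex measure that is not Gaussian \cite{HN}.
\end{example}

Section~\ref{sec:wp} treats existence, stability and approximation, none of which requires convexity. Section~\ref{sec:convex} proves the two facts about convex measures and completes the proof. Section~\ref{sec:examples} returns to the example and discusses the endpoint of the integrability condition.

\subsection{Key definitions}

Neither $X$ nor $Y$ need be separable. The prior is always a \emph{Radon} probability measure: the measure of a Borel set is the supremum of the measures of its compact subsets. We write
\[
E(\kappa)=\int_X e^{\kappa\|u\|_X}\,\dd\mu_0(u)\in(0,\infty].
\]
If probability measures $\mu,\mu'$ have densities $\pi,\pi'$ with respect to $\mu_0$, their Hellinger distance is given by
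\begin{equation}\label{dH}
d_H(\mu,\mu')^2=\frac12\int_X\bigl(\sqrt{\pi}-\sqrt{\pi'}\bigr)^2\,\dd\mu_0
=1-\int_X\sqrt{\pi\pi'}\,\dd\mu_0 .
\end{equation}

\begin{definition}[Well-posedness]
Problem \eqref{bayes} is \emph{well-posed} if it determines a unique probability measure $\mu^y$ for each $y\in Y$, and $y\mapsto\mu^y$ is uniformly $d_H$-continuous on bounded subsets of $Y$.
\end{definition}

\begin{definition}[Consistent approximation]
Let $\mu_N^y$ be obtained from \eqref{bayes} by replacing $\Phi$ with a potential $\Phi_N$. The approximation is \emph{consistent} if $d_H(\mu^y,\mu^y_N)\to0$ as $N\to\infty$.
\end{definition}

\section{Well-posedness}\label{sec:wp}

The hypotheses on the potential and its approximations are those of \cite{HN}.

\begin{assumption}\label{A1}
There are $\alpha_1,\alpha_2\ge0$ such that each $r>0$ admits real constants $M,K,L,C$ for which the following hold whenever $\|y\|_Y,\|y'\|_Y<r$:
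\begin{enumerate}[(i)]
\item $\Phi(u;y)\ge M-\alpha_1\|u\|_X$ for all $u\in X$;
\item $\Phi(u;y)\le K$ if $\|u\|_X<r$;
\item $|\Phi(u;y)-\Phi(v;y)|\le L\|u-v\|_X$ if $\|u\|_X,\|v\|_X<r$;
\item $|\Phi(u;y)-\Phi(u;y')|\le e^{\alpha_2\|u\|_X+C}\|y-y'\|_Y$ for all $u\in X$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
The potentials $\Phi_N$ are $\mu_0$-measurable in $u$ and satisfy Assumption~\ref{A1}(i) and (ii) with the same $\alpha_1$, uniformly in $N$. For the given $y$ there are $\alpha_3\ge0$, $C\in\reals$ and a sequence $\psi(N)\to0$ such that
\[
|\Phi(u;y)-\Phi_N(u;y)|\le e^{\alpha_3\|u\|_X+C}\,\psi(N)\qquad\text{for all }u\in X.
\]
\end{assumption}

Changing the data and approximating the likelihood both replace one function of $u$ by another, so a single estimate handles both.

\begin{lemma}\label{hellinger}
Let $\Psi,\Psi':X\to\reals$ be $\mu_0$-measurable, with $Z=\int_X e^{-\Psi}\dd\mu_0$ and $Z'=\int_X e^{-\Psi'}\dd\mu_0$ in $(0,\infty)$. Let $\mu,\mu'$ have densities $e^{-\Psi}/Z$ and $e^{-\Psi'}/Z'$ with respect to $\mu_0$. Then
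\[
2\sqrt{ZZ'}\,d_H(\mu,\mu')^2\le
\int_X e^{-\min\{\Psi,\Psi'\}}\min\bigl\{1,\tfrac14|\Psi-\Psi'|^2\bigr\}\,\dd\mu_0 .
\]
\end{lemma}

\begin{proof}
By \eqref{dH} and $2\sqrt{ZZ'}\le Z+Z'$,
\[
2\sqrt{ZZ'}\,d_H(\mu,\mu')^2
\le Z+Z'-2\int_X e^{-(\Psi+\Psi')/2}\,\dd\mu_0
=\int_X\bigl(e^{-\Psi/2}-e^{-\Psi'/2}\bigr)^2\,\dd\mu_0 .
\]
Factor out the larger exponential and use $0\le1-e^{-t}\le\min\{1,t\}$ with $t=\frac12|\Psi-\Psi'|$.
\end{proof}

\begin{theorem}\label{wp}
Let $\Phi$ satisfy Assumption~\ref{A1} and let $E(\alpha_1)<\infty$. Then \eqref{bayes} defines a unique Radon probability measure for every $y\in Y$. Under Assumption~\ref{A2} the same holds for $\mu^y_N$. Moreover:
\begin{enumerate}[(i)]
\item If $E(\alpha_1+2\alpha_2)<\infty$, then for each $r>0$ there is a constant $D_r$ such that
\begin{equation}\label{lipschitz}
d_H(\mu^y,\mu^{y'})\le D_r\|y-y'\|_Y\qquad\text{whenever }\|y\|_Y,\|y'\|_Y<r .
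\end{equation}
\item If Assumption~\ref{A2} holds and $E(\alpha_1+2\alpha_3)<\infty$, then there is a constant $D$ such that
\begin{equation}\label{rate}
d_H(\mu^y,\mu^y_N)\le D\,\psi(N)\qquad\text{for all }N.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take any $r$ large enough that $\mu_0(\|u\|_X<r)>0$ and, for the statements on $\Phi_N$, that $\|y\|_Y<r$. Consider either the family of functions $\Phi(\cdot;y)$ with $\|y\|_Y<r$, or the family consisting of $\Phi(\cdot;y)$ and all $\Phi_N(\cdot;y)$ for the given $y$. Every member $\Psi$ is measurable, by Assumption~\ref{A1}(iii) or Assumption~\ref{A2}. With $M$ and $K$ common to the family,
\[
0<z:=e^{-K}\mu_0(\|u\|_X<r)\le\int_X e^{-\Psi}\,\dd\mu_0\le e^{-M}E(\alpha_1)<\infty .
\]
So the posterior for $\Psi$ exists, and its density determines it. It is Radon because each Borel set is an increasing union of compact sets together with a $\mu_0$-null set.

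If two members satisfy $|\Psi-\Psi'|\le\delta e^{\alpha\|u\|_X+C}$, then Lemma~\ref{hellinger} gives, for their posteriors,
\begin{equation}\label{master}
2z\,d_H(\mu,\mu')^2\le\int_X e^{\alpha_1\|u\|_X-M}
\min\bigl\{1,\tfrac14\delta^2e^{2\alpha\|u\|_X+2C}\bigr\}\,\dd\mu_0(u).
\end{equation}
The right side is at most $\frac14e^{2C-M}E(\alpha_1+2\alpha)\,\delta^2$. Take $(\alpha,\delta)=(\alpha_2,\|y-y'\|_Y)$ for (i) and $(\alpha,\delta)=(\alpha_3,\psi(N))$ for (ii).
\end{proof}

\section{Convex measures}\label{sec:convex}

\begin{definition}
A Radon probability measure $\mu$ on $X$ is \emph{convex} if
\begin{equation}\label{convex}
\mu\bigl(\lambda A+(1-\lambda)B\bigr)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}
\end{equation}
for all $0<\lambda<1$ and all Borel sets $A,B\subseteq X$.
\end{definition}

As in \cite{Borell}, the left side is read as an inner measure if the set is not measurable. Nothing depends on this convention. Since $\mu$ is Radon, it is equivalent to require \eqref{convex} for compact $A$ and $B$, and then $\lambda A+(1-\lambda)B$ is compact.

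\begin{lemma}[Borell]\label{tails}
If $\mu_0$ is convex, then $E(\kappa)<\infty$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
Choose $r>0$ so that $B=\{\|u\|_X\le r\}$ has measure at least $3/4$. For $n\ge2$ let $A_n=\{\|u\|_X>2nr\}$. By the triangle inequality, $\frac1nA_n+(1-\frac1n)B$ is disjoint from $B$. Hence \eqref{convex} gives $\frac14\ge\frac34\,\mu_0(A_n)^{1/n}$, that is, $\mu_0(A_n)\le3^{-n}$. Therefore
$E(1/(2r))\le e^2+\sum_{n\ge2}e^{n+1}3^{-n}<\infty$.
\end{proof}

The next lemma extends \eqref{convex} from sets to functions.

\begin{lemma}\label{peeling}
Let $\mu_0$ be convex and let $0<\lambda<1$. Suppose that Borel functions $f,g,h:X\to[0,\infty)$ satisfy
\begin{equation}\label{triple}
h\bigl(\lambda u+(1-\lambda)v\bigr)\ge f(u)^\lambda g(v)^{1-\lambda}\qquad\text{for all }u,v\in X.
\end{equation}
Then $\int_X h\,\dd\mu_0\ge\min\bigl\{\int_X f\,\dd\mu_0,\int_X g\,\dd\mu_0\bigr\}$.
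\end{lemma}

\begin{proof}
Lowering $f$ and $g$ preserves \eqref{triple}. Approximating them from below by simple functions and using that $\mu_0$ is Radon, we may assume that they take finitely many positive values, each on a compact set. We use induction on the number of positive values of $f$ plus that of $g$.

The sets $A=\{f>0\}$, $B=\{g>0\}$ and $S=\lambda A+(1-\lambda)B$ are compact. If $A$ or $B$ is null the claim is trivial, and this covers the base case. Otherwise $\mu_0(S)>0$ by \eqref{convex}. Put
\[
f'=f-a\one_A,\qquad g'=g-b\one_B,\qquad h'=h-c\one_S,
\]
where
\[
a=\frac{p}{\mu_0(A)},\qquad b=\frac{p}{\mu_0(B)},\qquad c=\frac{p}{\mu_0(S)},
\]
and $p>0$ is the largest number for which $f',g'\ge0$. All three integrals drop by $p$. The functions $f',g'$ have the same form as $f,g$, and at least one of them has lost a positive value. So it suffices to check that $h'\ge0$ and that $f',g',h'$ satisfy \eqref{triple}.

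Inequality \eqref{convex} says that $c\le a^\lambda b^{1-\lambda}$. For $u\in A$ and $v\in B$ we therefore have
\[
h'\bigl(\lambda u+(1-\lambda)v\bigr)
\ge\bigl(f'(u)+a\bigr)^\lambda\bigl(g'(v)+b\bigr)^{1-\lambda}-a^\lambda b^{1-\lambda}
\ge f'(u)^\lambda g'(v)^{1-\lambda},
\]
where the last step is H\"older's inequality for sums of two terms. In particular $h'\ge0$ on $S$, and hence on $X$. If $u\notin A$ or $v\notin B$, then $f'(u)^\lambda g'(v)^{1-\lambda}=0$, so \eqref{triple} holds for these pairs too.
\end{proof}

We can now prove the theorem of Hosseini and Nigam.

\begin{theorem}\label{main}
Let $X,Y$ be Banach spaces and let $\mu_0$ be a convex probability measure on $X$. Then $E(\kappa)<\infty$ for some $\kappa>0$. Fix any such $\kappa$, and let $\Phi$ satisfy Assumption~\ref{A1} with $\alpha_1+2\alpha_2\le\kappa$.
\begin{enumerate}[(i)]
\item Problem \eqref{bayes} is well-posed. The posteriors are Radon and satisfy the Lipschitz bound \eqref{lipschitz}.
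\item If Assumption~\ref{A2} holds with $\alpha_1+2\alpha_3\le\kappa$, then the approximation $\mu^y_N$ is consistent, with the rate \eqref{rate}.
\item For each $y$ at which $u\mapsto\Phi(u;y)$ is convex, the measure $\mu^y$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{tails} provides $\kappa$. Since $E$ is nondecreasing, Theorem~\ref{wp} gives (i) and (ii).

For (iii), let $0<\lambda<1$, let $A,B$ be compact sets of positive $\mu^y$-measure, and put $S=\lambda A+(1-\lambda)B$. The density $\pi=e^{-\Phi(\cdot;y)}/Z(y)$ is log-concave, so
\[
f=\frac{\pi\one_A}{\mu^y(A)},\qquad
g=\frac{\pi\one_B}{\mu^y(B)},\qquad
h=\frac{\pi\one_S}{\mu^y(A)^\lambda\mu^y(B)^{1-\lambda}}
\]
satisfy \eqref{triple}. Both $f$ and $g$ have integral $1$. Lemma~\ref{peeling} gives $\int_X h\,\dd\mu_0\ge1$, which is \eqref{convex} for $\mu^y$.
\end{proof}

\section{Practical considerations and examples}\label{sec:examples}

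\subsection{Example \ref{laplace}: the Laplace prior}
Here $\Phi$ is nonnegative, smooth and convex in $u$. For $\|y\|_2,\|y'\|_2<r$,
\[
|\Phi(u;y)-\Phi(u;y')|\le(\|\mathbf{A}u\|_2+r)\,\|y-y'\|_2 .
\]
Thus Assumption~\ref{A1} holds with $\alpha_1=0$ and every $\alpha_2>0$. By Theorem~\ref{main}, the posterior is convex and locally Lipschitz in the data.

\subsection{The choice of $\kappa$}
In \cite{HN}, $\kappa$ is taken to be the largest number with $E(\kappa)<\infty$. Theorem~\ref{main} covers that number whenever it exists. It need not exist: for the Laplace prior, $E(\kappa)<\infty$ exactly when $\kappa<1$. One might therefore replace it by $\kappa^*=\sup\{\kappa:E(\kappa)<\infty\}$, and the proof also settles that version.

If $\alpha_1<\kappa^*$, then $E(\alpha_1)<\infty$ and the right side of \eqref{master} tends to zero with $\delta$, by dominated convergence. Well-posedness and consistency then hold whatever $\alpha_2$ and $\alpha_3$ are (compare \cite{Latz}), and the proof of (iii) is unchanged.

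The remaining claims can fail at an unattained supremum. Take the Laplace prior on $\reals$ and $Y=\reals$. For $\Phi(u;y)=-|u|$ we have $\alpha_1=\kappa^*=1$, $\alpha_2=0$ and $Z(y)=\infty$, so there is no posterior. For $\Phi(u;y)=\sin(ye^{|u|/2})$ we have $\alpha_1=0$ and $2\alpha_2=\kappa^*$. The posterior at $y=0$ is the prior, and dominated convergence gives $Z'(0)=-2$. Hence, pointwise as $y\to0$,
\[
\frac1y\Bigl(\sqrt{\dd\mu^y/\dd\mu_0}-1\Bigr)\longrightarrow 1-\tfrac12e^{|u|/2}\notin L^2(\mu_0).
\]
By Fatou's lemma $d_H(\mu^y,\mu_0)/|y|\to\infty$, so \eqref{lipschitz} fails.

\section{Closing remarks}

We have derived the theorem from the definition of a convex measure and elementary integration theory. The proof never estimates a difference of normalizing constants. It also uses no finite-dimensional projections, transport maps or Brunn--Minkowski inequality for Lebesgue measure. Convexity of the prior enters twice: for a ball and the complement of a larger ball in Lemma~\ref{tails}, and for the supports of two simple functions in Lemma~\ref{peeling}. Assumption~\ref{A1}(iii) serves only to make $\Phi(\cdot;y)$ Borel measurable, and may be replaced by that requirement.

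\end{document}
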